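# The Price of a Relaxed Sparsity Level: Sharp Signal Thresholds for Splicing and Best Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splicing algorithm SCOPE avoids restricted isometry conditions by using a sparsity level $s$ larger than the true level $s^*$. Its guarantee then requires the smallest signal to grow like $\sqrt s$. We show that this factor is necessary even under independent Gaussian noise, and we find its constant. For fixed designs with restricted eigenvalues in $[m,M]$ and $s^*\ll s\ll p$, let $\vartheta_c=(m^{-1/2}-M^{-1/2})\,\sigma\sqrt{2s\log(p/s)/n}$. The worst-case signal threshold of SCOPE is $\vartheta_c$ for recovering the signs of the true coefficients, and $\sqrt2\,\vartheta_c$ for ranking the true variables first. When $s$ is at most a small power of $p$, $\vartheta_c$ is also the threshold for retaining the true variables at all. Exact optimization does not remove the factor $\sqrt s$. On designs with normalized columns and bounded condition number, best subset selection can discard a variable whose coefficient is of order $\sqrt n$ standard errors.

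## 1 Introduction

This paper asks which variables survive in solutions of

$$
\min_{\theta\in\mathbb R^p}\|y-X\theta\|^2\quad\text{s.t.}\quad\|\theta\|_0\le s. \tag{1}
$$

Here $X\in\mathbb R^{n\times p}$ is fixed, $y=X\theta^*+\epsilon$, and $\epsilon\sim N(0,\sigma^2I_n)$. The support $\mathcal A^*$ of $\theta^*$ has $s^*<s$ elements, and $\vartheta=\min_{j\in\mathcal A^*}|\theta_j^*|$ is the minimum signal.

There are two reasons to take $s>s^*$. The true level is rarely known, and a larger level lets local algorithms succeed at any restricted condition number. One might also expect spare places in the model to protect the true variables. We show that they can do the opposite, and we determine by how much.

### 1.1 Literature review

The related work falls into two groups.

- *Sufficient conditions.* Jain et al. (2014) and Yuan et al. (2018) analyze hard thresholding with a relaxed sparsity level. Zhu et al. (2024) do so for SCOPE, which extends the splicing method of Zhu et al. (2020). For best subset selection with $s>s^*$, screening guarantees are due to Xiong (2014) and Guo et al. (2020). Under restricted eigenvalue bounds, the conditions of Zhu et al. (2024) and Guo et al. (2020) hold when $\vartheta$ is a large multiple of $\sigma\sqrt{s\log p/n}$. The necessary condition of Guo et al. concerns $s=s^*$ and has no factor $\sqrt s$.

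- *Lower bounds.* Liu and Barber (2018), Axiotis and Sviridenko (2020) and Lin et al. (2026) study how large $s/s^*$ must be. Chen et al. (2026) prove lower bounds for variable selection when the noise is chosen with knowledge of the design. The work closest to ours is by Berk et al. (2013) and Bachoc et al. (2018), who bound the largest coefficient error over *all* submodels. For restricted isometry constant $\delta$, Bachoc et al. obtain order $\sqrt{\log p}+\delta\sqrt{s\log(p/s)}$ standard errors, and show that this order is attained when $\delta$ decays polynomially in $p$. Their submodel is chosen to maximize the error, which leaves open whether a method that minimizes the loss would ever choose it.

### 1.2 Motivation and Contribution

Let $\kappa=M/m$. Section 3.4 of Zhu et al. (2024) shows that SCOPE retains $\mathcal A^*$, and that its $s^*$ largest coefficients identify $\mathcal A^*$, provided that

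$$
s>(1+2\kappa^2)s^*,\qquad \vartheta>\frac{2\sqrt{s+s^*}}{m}\,\Big\|\frac1nX^\top\epsilon\Big\|_\infty. \tag{2}
$$

The factor $\sqrt{s+s^*}$ allows the noise in every selected coordinate to push one coefficient in the same direction. With symmetric random noise, these contributions might be expected to cancel. Indeed, Section 4 of that paper states recovery at the scale $\sqrt{\log p/n}$ for random noise and indicates that the relaxed case is analogous. We show that in the relaxed case this scale cannot hold uniformly in $s$.

1. **A sharper guarantee.** Every output of SCOPE, and every exact solution, has the correct signs on $\mathcal A^*$ above $\vartheta_c$ and ranks $\mathcal A^*$ first above $\sqrt2\,\vartheta_c$ (Theorem 1).

2. **Matching examples.** Neither constant can be lowered for SCOPE with its default initialization, for any $\kappa>1$ and any maximum splicing size. SCOPE can also omit a true variable of size $(1+o(1))\vartheta_c$ (Theorem 2).

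3. **Failure of the exact solver.** For $s^*\ll s\ll\log p$, $\vartheta_c$ is also the screening threshold of best subset selection. For $s\asymp p$, the order $\sigma\sqrt{s/n}$ is necessary (Theorem 3).

### 1.3 Organization

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2 Algorithm

### 2.1 Notation

We replace $(X,y,\theta)$ by $(X/\sqrt n,\ y/\sigma,\ \sqrt n\,\theta/\sigma)$. From now on, coefficients are measured in units of $\sigma/\sqrt n$, and

$$y=X\theta^*+z,\qquad z\sim N(0,I_n).$$

The columns of $X$ are $X_j$, and $\Pi_{\mathcal A}$ is the projection onto the span of the columns in $\mathcal A$. We write $\theta^{\mathcal A}$ for the least squares fit on $\mathcal A$, and $R(\mathcal A)=\|y-X\theta^{\mathcal A}\|^2$. The operator $\mathcal H_k$ keeps the $k$ entries of largest magnitude. The standard basis vectors are $e_i$, and $\bar\Phi$ is the standard normal tail function. "Whp" means with probability tending to one. We put $q=s-s^*$.

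### 2.2 The SCOPE algorithm

Given $\mathcal A$ with $|\mathcal A|=s$, let $r=y-X\theta^{\mathcal A}$ and $d=X^\top r$. The $k$-th *candidate* removes the $k$ indices of $\mathcal A$ with smallest $|\theta_i^{\mathcal A}|$ and adds the $k$ indices outside $\mathcal A$ with largest $|d_j|$. Ties may be broken arbitrarily.

SCOPE moves to the best candidate with $1\le k\le k_{\max}$ if this lowers $R$, and stops otherwise. Here $k_{\max}\le s$. Its default initial set $\mathcal A^0$ consists of the $s$ indices with largest $|X_j^\top y|$.

We call $\mathcal A$ *stable* if its first candidate does not lower $R$. An *exact solution* is a set of size $s$ that minimizes $R$. All outputs of SCOPE and all exact solutions are stable.

## 3 Algorithmic Properties

### 3.1 Assumptions

**Assumption 1.** For fixed constants $0<m<M$, we have $m\|u\|^2\le\|Xu\|^2\le M\|u\|^2$ whenever $\|u\|_0\le s+s^*$.

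This is the restricted convexity and smoothness assumption behind (2). The sharp constants refer to the following regime.

**Assumption 2.** $s^*\ge1$, $s/s^*\to\infty$ and $p/s\to\infty$.

Write

$$
b=m^{-1/2}-M^{-1/2},\qquad \Lambda=\sqrt{2\log(p/s)},\qquad \vartheta_c=b\sqrt s\,\Lambda.
$$

We consider three properties of a selected set $\mathcal A$.

- **(P1) Screening:** $\mathcal A\supseteq\mathcal A^*$.
- **(P2) Sign recovery:** $\operatorname{sign}\theta_j^{\mathcal A}=\operatorname{sign}\theta_j^*$ for every $j\in\mathcal A^*$.
- **(P3) Ranking:** $\operatorname{supp}\mathcal H_{s^*}(\theta^{\mathcal A})=\mathcal A^*$.

Each of (P2) and (P3) implies (P1). The two conclusions drawn from (2) are (P1) and (P3).

### 3.2 Guarantees on Solution

**Theorem 1.** *Let Assumption 1 hold, with $s^*\ge1$ and $2\kappa^2s^*\le s\le p-s^*$. For $x>0$ define*

$$
W=\sqrt{s+s^*}+\sqrt{2s\log(ep/s)+2x},\qquad w=\sqrt2+\sqrt{4\log p+2x},
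$$

$$
T=bW+m^{-1/2}\big(w+5\kappa W/\sqrt s\big).
$$

*With probability at least $1-2e^{-x}$, every stable set satisfies (P1) and (P2) if $\vartheta>T$, and satisfies (P3) if $\vartheta>\sqrt2\,T$. Under Assumption 2 and with $x=\log s$, we have $T=(1+o(1))\vartheta_c$.*

For comparison, the Gaussian maximal inequality turns (2) into the sufficient level $(2\sqrt M/m)\sqrt{2(s+s^*)\log p}$. This exceeds $\vartheta_c$ by a factor of at least $2\kappa/(\sqrt\kappa-1)\ge8$.

### 3.3 Lower Bounds for SCOPE

**Theorem 2.** *Fix $0<m<M$, $c\in(0,1)$ and $\eta>0$, and let Assumption 2 hold. In each case below there are deterministic instances $(X,\theta^*)$ that satisfy Assumption 1 and whose column norms agree up to a factor $1+\eta$. On them, whp, SCOPE with its default initialization fails as stated for every $k_{\max}$.*

*(i) $\vartheta=c\,\vartheta_c$, and the output violates (P2).*

*(ii) $\vartheta=c\sqrt2\,\vartheta_c$, and the output violates (P3).*

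*(iii) $\vartheta=(1+o(1))\vartheta_c$, and the output violates (P1). Here we also assume $s\le p^{\gamma_0}$, where $\gamma_0>0$ depends only on $\kappa$ and $\eta$.*

Theorems 1 and 2 identify all three thresholds to first order. The failures are caused by the relaxation. On each instance, best subset selection of size $s^*$ recovers $\mathcal A^*$ whp, because it needs only $\vartheta\ge C\sqrt{\log p/m}$ for a universal constant $C$ (Guo et al., 2020, Theorem 2.1 and Remark 2.1).

The proofs of (i) and (ii) apply to any sequence of candidates along which $R$ does not increase. They therefore also cover hard thresholding pursuit (Foucart, 2011) started at zero, with any step sizes that keep the loss nonincreasing.

### 3.4 Lower Bounds for the Exact Solver

Theorem 2 uses the local nature of splicing and a slight inequality of column norms. The next result uses neither.

**Theorem 3.** *(i) Fix $0<m<M$ and $c\in(0,1)$. Let Assumption 2 hold with $s=o(\log p)$. There are instances with equal column norms that satisfy Assumption 1 and have $\vartheta=(c+o(1))\vartheta_c$, on which whp no exact solution satisfies (P1).*

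*(ii) For every $\alpha>0$ there are constants $C_0,c_0>0$ and a sequence $\varepsilon_k\to0$ with the following property. For every fixed $s^*\ge2$ there are instances with $n=p\to\infty$ such that*

- *$s/p$ converges to a limit in $(0,\alpha)$;*
- *the columns have unit norm, and all eigenvalues of $X^\top X$ lie in $[1/C_0,C_0]$;*
- *$\vartheta\ge c_0\sqrt{s/s^*}$.*

*On these instances, whp no exact solution satisfies (P3), and*

$$
\limsup_{p\to\infty}\ \mathbb P\big(\text{some exact solution satisfies (P1)}\big)\le\varepsilon_{s^*}.
$$

For fixed $s^*$, part (ii) matches the order $T=O(\sqrt s)$ in Theorem 1. In the original units, the discarded coefficient is at least a constant multiple of $\sigma$. Ordinary least squares on all $p$ variables estimates it with error $O_P(\sigma/\sqrt n)$.

## 4 Conclusion

The factor $\sqrt s$ in the relaxed guarantee for SCOPE cannot be removed by assuming Gaussian noise or a condition number close to one. Solving (1) exactly does not remove it either. The constant can be lowered to $m^{-1/2}-M^{-1/2}$ for signs and to $\sqrt2$ times this value for ranking, and no further.

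The results are worst-case statements, and the examples have $n\ge p$. The constant $C_0$ from our construction is large. We do not determine the threshold for (P1) when $s>p^{\gamma_0}$, or the threshold of the exact solver for $\log p\lesssim s\ll p$. It is also open whether Theorem 2 holds throughout its range with exactly equal column norms.

## Appendix A. Proof for Theoretical Results

### A.1 Proof Sketch for the Core Results

**Theorem 1.** The constant $b$ comes from the next lemma, which rests on an inequality of Shisha and Mond (1967). Separating a low-dimensional term from a selection term follows Bachoc et al. (2018).

**Lemma 4.** *Suppose that $G=X_{\mathcal F}^\top X_{\mathcal F}$ has its spectrum in $[m,M]$. If $u\in\mathbb R^{\mathcal F}$ is a unit vector supported on $\mathcal J\subseteq\mathcal F$, then*

$$
|u^\top G^{-1}X_{\mathcal F}^\top z|\le b\|\Pi_{\mathcal F}z\|+m^{-1/2}\|\Pi_{\mathcal J}z\|.
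$$

**Theorem 2.** We tilt many null columns slightly toward one true column, in a variant of a design of Berk et al. (2013, Section 6.2). The signal then makes the initialization select tilted columns with positive noise. Tilted columns with negative noise would cancel the resulting bias. They are kept out by decoy columns, which have larger gradients but reduce the loss less.

**Theorem 3.** In part (i), choosing null variables of one sign costs $O_P(s)$, while freeing one place in the model gains about $2\log p$. Part (ii) needs a block of variables that fits shifted Gaussian noise better than centered noise. Janson et al. (2015) describe other anomalies of projection onto unions of subspaces.

**Lemma 5.** *For every $\lambda\ge3$ there are an invertible matrix $V\in\mathbb R^{B\times B}$ with unit columns, a unit vector $u\in\mathbb R^B$, and constants $\gamma,\tau,c_1>0$ with the following property. Let $\Pi_S$ project onto the span of the columns of $V$ in $S$, and define*

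$$
\ell(x)=\min_{S\subseteq\{1,\dots,B\}}\big\{\|x-\Pi_Sx\|^2+\lambda|S|\big\},\qquad F(t)=\mathbb E\,\ell(g+tu)+\gamma t^2,
$$

*where $g\sim N(0,I_B)$. Then $F$ is even, and*

$$
F(t)\ge F(\tau)+2c_1(|t|-\tau)^2\quad\text{for all }t\in\mathbb R. \tag{3}
$$

We couple $N$ such blocks to the true variables, so that a common error in the true coefficients shifts every block. The optimal shift is near $+\tau$ or $-\tau$, although the noise is symmetric. We choose the signal so that either shift cancels about half of the true coefficients.

### A.2 Proof of Theorem 1

For a projection $\Pi$ of rank at most $k$, Gaussian concentration gives $\mathbb P(\|\Pi z\|>\sqrt k+t)\le e^{-t^2/2}$. By a union bound, with probability at least $1-2e^{-x}$,

$$
\max_{|\mathcal A|=s}\|\Pi_{\mathcal A\cup\mathcal A^*}z\|\le W,\qquad\max_{|\mathcal J|\le2}\|\Pi_{\mathcal J}z\|\le w.
$$

We work on this event. Let $\mathcal A$ be stable, and put $\mathcal F=\mathcal A\cup\mathcal A^*$ and $G=X_{\mathcal F}^\top X_{\mathcal F}$. The error $\delta=\theta^{\mathcal F}-\theta^*$ satisfies $\delta_{\mathcal F}=G^{-1}X_{\mathcal F}^\top z$, so $\|\delta\|\le W/\sqrt m$. With $T_0=bW+w/\sqrt m$, Lemma 4 gives

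$$
|\delta_j|\le T_0,\qquad|\delta_i|+|\delta_j|\le\sqrt2\,T_0\quad(i\ne j). \tag{4}
$$

Suppose that the first candidate removes $i$ and adds $j$. Since $d_{\mathcal A}=0$, adding $-\theta_i^{\mathcal A}e_i+(d_j/M)e_j$ to $\theta^{\mathcal A}$ changes the loss by at most $M(\theta_i^{\mathcal A})^2-d_j^2/M$. Stability therefore implies the stationarity condition of Beck and Eldar (2013):

$$
\|d\|_\infty\le M\min_{i\in\mathcal A}|\theta_i^{\mathcal A}|. \tag{5}
$$

We next use a counting argument as in Zhu et al. (2024), centered at $\theta^{\mathcal F}$. Suppose that $\mathcal I=\mathcal A^*\setminus\mathcal A$ has $k\ge1$ elements. Then $\mathcal B=\mathcal A\setminus\mathcal A^*$ has $q+k\ge s/2$ elements, and $k/|\mathcal B|\le s^*/s\le1/(2\kappa^2)$.

Let $h=\theta^{\mathcal F}-\theta^{\mathcal A}$. We have $d_{\mathcal F}=Gh_{\mathcal F}$ and $\theta_{\mathcal B}^{\mathcal A}=\delta_{\mathcal B}-h_{\mathcal B}$. By (5),

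$$
\|h\|\le\frac{\|d_{\mathcal I}\|}m\le\kappa\sqrt{\frac{k}{|\mathcal B|}}\,\|\theta_{\mathcal B}^{\mathcal A}\|\le\frac{\|h\|}{\sqrt2}+\kappa\sqrt{\frac{2k}{ms}}\,W.
$$

Hence $\|h\|\le5\kappa W\sqrt{k/(ms)}$. On the other hand, $\|h\|\ge\|\theta_{\mathcal I}^{\mathcal F}\|\ge\sqrt k(\vartheta-T_0)$ by (4). Together these give $\vartheta\le T$.

Thus $\vartheta>T$ forces $\mathcal A=\mathcal F$, and (4) gives (P2). If $\vartheta>\sqrt2\,T$, then for $j\in\mathcal A^*$ and $i\notin\mathcal A^*$,

$$|\theta_j^{\mathcal A}|-|\theta_i^{\mathcal A}|\ge\vartheta-\sqrt2\,T_0>0,$$

which is (P3). Finally, under Assumption 2 and with $x=\log s$, we have $W\sim\sqrt s\Lambda$ and $w^2=O(\Lambda^2+\log s)=o(s\Lambda^2)$. ∎

### A.3 Proof of Theorem 2

A common rescaling of the columns does not affect the sets visited by SCOPE. We may therefore assume $mM=1$, so that $b=\sqrt M-\sqrt m$. We take $n=p$; larger $n$ is obtained by appending zero rows.

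#### The design for (i) and (ii)

Fix $b_1\in(cb,b)$ and put

$$a=\frac{b_1}{\sqrt{s+s^*}},\qquad\chi=cbb_1,\qquad\zeta=s^{-1/4}.$$

Choose constants $\nu,\rho$ with

$$
1<\nu<\min\{\sqrt M,\,1+\chi,\,1+\eta\},\qquad1/\nu<\rho<1. \tag{6}
$$

Index the coordinates by $0,\dots,p-1$. Let $\mathcal A^*=\{1,\dots,s^*\}$ and $\mathcal K=\mathcal A^*\cup\{0\}$. Split the other indices into a set $\mathcal D$ of $\lceil s(p/s)^{\rho^2}\rceil$ decoys and a set $\mathcal L$ of size $(1-o(1))p$.

Let $v=e_1\cos\phi+e_0\sin\phi$, with $\phi=0$ for (i) and $\phi=\pi/4$ for (ii). Define

$$
X_j=e_j\ \ (j\in\mathcal A^*),\qquad X_0=e_0+\zeta e_1,\qquad X_i=e_i+av\ \ (i\in\mathcal L),\qquad X_i=\nu e_i\ \ (i\in\mathcal D).
$$

All true coefficients equal $\vartheta=c\vartheta_c/\cos\phi$.

To verify Assumption 1, restrict $X$ to $\mathcal K$ and at most $s+s^*$ indices of $\mathcal L$. Up to a perturbation of norm $\zeta$, this matrix is $I+\beta v\tilde v^\top$, where $v\perp\tilde v$ are unit vectors and $0\le\beta\le b_1$. Its extreme singular values are $\sqrt{1+\beta^2/4}\pm\beta/2$. These equal $\sqrt M$ and $\sqrt m$ at $\beta=b$.

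Since $b_1<b$, the perturbation is absorbed for large $s$. The decoys are orthogonal to all other columns, and $m<\nu^2<M$. So Assumption 1 holds. All column norms eventually lie in $[1,1+\eta]$.

#### Two preliminary facts

Define the set of outliers

$$
\mathcal O=\{i\in\mathcal L:|z_i|>\Lambda\}\cup\{i\in\mathcal D:|z_i|>\rho\Lambda\}.
$$

Since $\mathbb E[z_i^2;|z_i|>t]=O(te^{-t^2/2})$ as $t\to\infty$, Markov's inequality gives

$$
\sum_{i\in\mathcal O}z_i^2=O_P(s\Lambda),\qquad\text{hence}\qquad\sum_{i\in\mathcal O}|z_i|=O_P(s),\quad|\mathcal O|=o_P(s). \tag{7}
$$

For fixed $\varepsilon\in(0,\rho)$, whp

$$
\#\{i\in\mathcal L:z_i>(1-\varepsilon)\Lambda\}\ge2s,\qquad\#\{i\in\mathcal D:z_i>(\rho-\varepsilon)\Lambda\}\ge2s. \tag{8}
$$

Indeed, both counts are binomial, and their means divided by $s$ tend to infinity.

Next, define the gain $\Gamma(\mathcal A)=\sum_{i\notin\mathcal K}z_i^2-R(\mathcal A)$. The residual of the fit on $\mathcal A$ has $r_i=z_i$ for $i\notin\mathcal A\cup\mathcal K$. Therefore

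$$
\Gamma(\mathcal A)=\sum_{i\in\mathcal A\setminus\mathcal K}z_i^2-\|r_{\mathcal A\cup\mathcal K}\|^2. \tag{9}
$$

The last term vanishes if $\mathcal A\supseteq\mathcal K$, because the selected columns then span $\{e_i:i\in\mathcal A\}$.

#### Proof of (i) and (ii)

*Step 1: the initial set is one-sided.* For $i\in\mathcal L$ we have $X_i^\top y=z_i+av^\top y$, where $av^\top y=(\chi+o_P(1))\Lambda$.

The ratio $|X_i^\top y|/\Lambda$ tends to infinity in probability, uniformly over $\mathcal K$. Outside $\mathcal K\cup\mathcal O$ it is at most $1+\chi+o_P(1)$. Since $|\mathcal K\cup\mathcal O|=o_P(s)$, whp $\mathcal K\subseteq\mathcal A^0$.

By (8), whp every member of $\mathcal A^0$ has $|X_i^\top y|\ge(1+\chi-2\varepsilon)\Lambda$. For small $\varepsilon$ this excludes $\mathcal D\setminus\mathcal O$, by (6). It also excludes those $i\in\mathcal L\setminus\mathcal O$ with $X_i^\top y<0$, since they have $|X_i^\top y|\le\Lambda$.

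As $\varepsilon$ is arbitrary, the set $\mathcal P=\mathcal A^0\setminus(\mathcal K\cup\mathcal O)$ satisfies, whp,

$$
\mathcal P\subseteq\mathcal L,\qquad|\mathcal P|=(1-o_P(1))s,\qquad\max_{i\in\mathcal P}|z_i/\Lambda-1|=o_P(1). \tag{10}
$$

In particular, $\Gamma(\mathcal A^0)\ge(1-o_P(1))s\Lambda^2$.

*Step 2: sets that are at least as good.* For every $\mathcal A$ of size $s$, (9) gives

$$
\Gamma(\mathcal A)\le s\Lambda^2-(1-\rho^2)\Lambda^2|\mathcal A\cap\mathcal D|+\sum_{i\in\mathcal O}z_i^2-\|r_{\mathcal A\cup\mathcal K}\|^2.
$$

Hence, uniformly over all such $\mathcal A$ with $R(\mathcal A)\le R(\mathcal A^0)$,

$$
|\mathcal A\cap\mathcal D|=o_P(s),\qquad\|r_{\mathcal A\cup\mathcal K}\|=o_P(\sqrt s\Lambda). \tag{11}
$$

*Step 3: the decoys fill the candidates.* At any set covered by (11), an inactive $i\in\mathcal L\setminus\mathcal O$ has

$$|d_i|=|z_i+av^\top r|\le(1+o_P(1))\Lambda.$$

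By (8), at least $s$ inactive decoys have $d_i=\nu z_i>\nu(\rho-\varepsilon)\Lambda$. For small $\varepsilon$ we have $\nu(\rho-\varepsilon)>1$. So whp no candidate adds an index of $\mathcal L\setminus\mathcal O$, at any of these sets. By induction, every iterate satisfies $\mathcal A\cap\mathcal L\subseteq\mathcal P\cup\mathcal O$.

*Step 4: the bias.* Let $\mathcal A$ be any iterate. Step 3 and (11) give $|\mathcal A\cap\mathcal P|=(1-o_P(1))s$. For $i\in\mathcal A\cap\mathcal L$ we have $\theta_i^{\mathcal A}=z_i-r_i$. By (7), (10), (11) and the Cauchy–Schwarz inequality,

$$
a\sum_{i\in\mathcal L}\theta_i^{\mathcal A}=(b_1+o_P(1))\sqrt s\Lambda.
$$

Coordinates $0$ and $1$ of the identity $X\theta^{\mathcal A}=y-r$ now give

$$
\frac{\theta_0^{\mathcal A}}{\sqrt s\Lambda}=-b_1\sin\phi+o_P(1),\qquad\frac{\theta_1^{\mathcal A}}{\sqrt s\Lambda}=\frac{cb}{\cos\phi}-b_1\cos\phi+o_P(1).
$$

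For $\phi=0$ the second limit is negative, which proves (i). For $\phi=\pi/4$, the inequality $|2cb-b_1|<b_1$ gives $|\theta_1^{\mathcal A}|<|\theta_0^{\mathcal A}|$ whp, which proves (ii).

#### Proof of (iii)

Use the same design with $b_1=b$, $\chi=b^2$ and $v=e_1$. Make index $0$ an ordinary member of $\mathcal L$, so that $\mathcal K=\mathcal A^*$. There is no longer a perturbation $\zeta$, so Assumption 1 still holds, as do (7)–(9).

Now let $\mathcal P$ index the $q$ largest values of $z_i$ in $\mathcal L$, and let $\Sigma=\sum_{i\in\mathcal P}z_i$. By (7) and (8), $\Sigma=(1+o_P(1))s\Lambda$. As a function of $z$, $\Sigma$ is $\sqrt q$-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}\Sigma\le q$. It follows that $\mathbb E\Sigma\sim s\Lambda$. Set every true coefficient equal to $\vartheta=a\,\mathbb E\Sigma$. Then

$$
\vartheta\sim b_1\sqrt s\Lambda,\qquad\xi:=y_1-a\Sigma=O_P(1). \tag{12}
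$$

By (6) we can fix $\varepsilon>0$ such that

$$
\rho+\varepsilon<1-\varepsilon,\qquad1+2\varepsilon<\nu(\rho-\varepsilon),\qquad\nu<1+b^2-2\varepsilon.
$$

Define $\gamma_0$ by $\gamma_0/(1-\gamma_0)=\varepsilon^2$. Then $s\le p^{\gamma_0}$ implies $2\log s\le\varepsilon^2\Lambda^2$. A union bound and (8) give, whp,

$$
\max_{\mathcal L}|z_i|\le(1+\varepsilon)\Lambda,\qquad\max_{\mathcal D}|z_i|\le(\rho+\varepsilon)\Lambda<(1-\varepsilon)\Lambda<\min_{\mathcal P}z_i. \tag{13}
$$

Since $ay_1=(b^2+o_P(1))\Lambda$, every $i\in\mathcal P$ has $X_i^\top y>\nu\Lambda$. Decoys, and members of $\mathcal L$ with $X_i^\top y<0$, have $|X_i^\top y|<\nu\Lambda$. The true variables have correlations of order $\sqrt s\Lambda$. Thus $\mathcal A^0=\mathcal A^*\cup\mathcal P$ whp.

The fit on $\mathcal A^0$ has coefficient $\xi$ at index $1$, and whp this is its smallest coefficient in magnitude. The first candidate replaces index $1$ by a decoy $i$ with $|z_i|>(\rho-\varepsilon)\Lambda$. Even without refitting, the loss changes by $\xi^2-z_i^2<0$. So the output has gain strictly larger than $\Gamma(\mathcal A^0)$.

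For any $\mathcal A$ of size $s$ with $\mathcal A\cap\mathcal L\subseteq\mathcal P$, (9) and (13) give

$$
\Gamma(\mathcal A)\le\Gamma(\mathcal A^0)+|\mathcal A^*\setminus\mathcal A|\,\Lambda^2-r_1^2. \tag{14}
$$

If such a set is an iterate, then $r_1^2\le s^*\Lambda^2$, so $a|r_1|=o(\Lambda)$. All inactive members of $\mathcal L$ then have $|d_i|\le(1+2\varepsilon)\Lambda$. At least $s$ inactive decoys have larger gradients, so no member of $\mathcal L$ is added.

By induction, (14) holds at the output. Its gain exceeds $\Gamma(\mathcal A^0)$, so $\mathcal A^*\setminus\mathcal A$ is nonempty. ∎

### A.4 Proof of Theorem 3

#### Proof of (i)

Use the design and signal of Theorem 2(iii), with $b_1=cb$ and no decoys. Then (9) and (12) hold, and $\vartheta\sim c\vartheta_c$. Dividing the tilted columns by $\sqrt{1+a^2}=1+o(1)$ makes all norms equal and leaves $R$ unchanged. It preserves Assumption 1 for large $s$, because $b_1<b$.

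Define $t$ by $|\mathcal L|\bar\Phi(t)=2s$, so that $t^2\sim\Lambda^2\sim2\log p$. The Mills ratio bound gives

$$\mathbb E(z_i^2-t^2)_+=\int_t^\infty4x\bar\Phi(x)\,dx\le4\bar\Phi(t).$$

Thus every $\mathcal A\supseteq\mathcal A^*$ of size $s$ has

$$
\Gamma(\mathcal A)\le qt^2+\sum_{i\in\mathcal L}(z_i^2-t^2)_+=qt^2+O_P(s).
$$

Let $z_j$ be the $(q+1)$-th largest value in $\mathcal L$. Whp $t<z_j\le\Sigma/q$, so $az_j=o_P(\Lambda)$. Consider $\mathcal A'=(\mathcal A^*\setminus\{1\})\cup\mathcal P\cup\{j\}$. Fitting each selected coordinate exactly leaves residual $\xi-az_j$ in coordinate $1$. Hence

$$
\Gamma(\mathcal A')\ge(q+1)t^2-(\xi-az_j)^2=qt^2+(1-o_P(1))\,2\log p.
$$

Since $s=o(\log p)$, whp $\mathcal A'$ is strictly better than every set of size $s$ containing $\mathcal A^*$. ∎

#### Proof of (ii)

*Step 1: the design.* Choose $\lambda\ge3$ with $\pi_\lambda:=2\bar\Phi(\sqrt\lambda)<\alpha/2$. Take $B,V,u,\gamma,\tau,c_1$ from Lemma 5, and fix an integer $J>2B/\alpha$. For $N\to\infty$, let

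$$U=N^{-1/2}(u,\dots,u)\in\mathbb R^{BN},\qquad\beta=(\gamma s^*)^{-1/2},$$

and define

$$
X=\begin{pmatrix}I_N\otimes V&0&\beta U\mathbf 1^\top\\0&I_{JN}&0\\0&0&I_{s^*}\end{pmatrix}.
$$

We call the middle $JN$ columns *singles*. The last $s^*$ columns are the true variables, with

$$\theta_j^*=(-1)^j\tau\sqrt{\gamma N/s^*},\qquad j=1,\dots,s^*.$$

The off-diagonal block has norm $\gamma^{-1/2}$. So $\|X\|$ and $\|X^{-1}\|$ are bounded independently of $N$ and $s^*$. The true columns have norm $\sqrt{1+\beta^2}\in[1,\sqrt{1+1/\gamma}]$. Normalizing them leaves $R$ unchanged and multiplies their coefficients by this bounded factor, so we may work with the displayed matrix.

Let $k(x)$ be the least cardinality of a minimizer in the definition of $\ell(x)$. This function is even, so $\mu=\mathbb E\,k(g\pm\tau u)$ does not depend on the sign. Set

$$q=\lfloor N\mu+JN\pi_\lambda\rfloor,\qquad s=s^*+q.$$

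Then $s/p\to(\mu+J\pi_\lambda)/(B+J)\in(0,\alpha)$. For large $N$ we also have $\vartheta\ge c_0\sqrt{s/s^*}$, with $c_0$ independent of $s^*$.

*Step 2: reduction to one parameter.* Write the noise as $g_1,\dots,g_N\in\mathbb R^B$, then $z_1,\dots,z_{JN}$, then $\xi_1,\dots,\xi_{s^*}$. Let $\xi_0=\sum_j\xi_j/\sqrt{s^*}$.

Consider a set $\mathcal A^*\cup S$, where $S$ consists of null indices and $S_l$ is its part in block $l$. Put $t=\beta N^{-1/2}\sum_j(\theta_j^*-\theta_j)$, the sum being over the true variables. Minimizing the loss with $t$ fixed gives

$$
Q(t,S)=(\xi_0+t\sqrt{\gamma N})^2+\sum_{l=1}^N\|(I-\Pi_{S_l})(g_l+tu)\|^2+\sum_{\text{singles }i\notin S}z_i^2.
$$

The minimum is attained when the last $s^*$ residuals are equal, that is, at

$$
\theta_j=\theta_j^*-t\sqrt{\gamma N/s^*}+\xi_j-\xi_0/\sqrt{s^*}. \tag{15}
$$

An exact solution satisfying (P1) therefore corresponds to a minimizer $(\hat t,\hat S)$ of $Q$ subject to $|S|=q$. The law of $Q$ does not depend on $s^*$, so neither do the $O_P(1)$ bounds in Steps 3–5.

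*Step 3: the penalized problem.* Let

$$
Q_\lambda(t)=\min_S\{Q(t,S)+\lambda|S|\}=(\xi_0+t\sqrt{\gamma N})^2+\sum_l\ell(g_l+tu)+\sum_i\min(z_i^2,\lambda).
$$

Write $\tau_t=\tau$ for $t\ge0$ and $\tau_t=-\tau$ otherwise. We claim that there is $Y=O_P(1)$ such that

$$
Q_\lambda(t)\ge Q_\lambda(\tau_t)+c_1N(|t|-\tau)^2-Y\quad\text{for all }t. \tag{16}
$$

This is the usual rate argument for a Lipschitz criterion (van der Vaart, 1998, Chapter 5), and we give a direct proof.

Since $V$ is invertible, $\ell\le\lambda B$. Capping each quadratic in the definition of $\ell$ at $\lambda B$ shows that $\ell$ is $2\sqrt{\lambda B}$-Lipschitz. As $\ell$ is a minimum of finitely many quadratics, its right derivative $\dot\ell$ in the direction $u$ exists everywhere. By Fubini's theorem,

$$
Q_\lambda(t)-Q_\lambda(\tau)=N\{F(t)-F(\tau)\}+\int_\tau^tZ(x)\,dx,
$$

where

$$
Z(x)=2\xi_0\sqrt{\gamma N}+\sum_l\big\{\dot\ell(g_l+xu)-\mathbb E\dot\ell(g+xu)\big\}.
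$$

The terms of the last sum are independent, centered and bounded. So $\mathbb EZ(x)^4\le CN^2$, uniformly in $x$. Put

$$Y_+=\int_{\mathbb R}\big(|Z(x)|-2c_1N|x-\tau|\big)_+\,dx.$$

Then $|\int_\tau^tZ|\le c_1N(t-\tau)^2+Y_+$. Using $(|Z|-a)_+\le\min\{|Z|,Z^4/a^3\}$ for $a>0$, we obtain

$$
\mathbb EY_+\le C'\int_{\mathbb R}\min\{\sqrt N,\ N^{-1}|x|^{-3}\}\,dx=O(1).
$$

Together with (3), this proves (16) for $t\ge0$. The same argument at $-\tau$ handles $t<0$.

*Step 4: restoring the cardinality constraint.* At $t=\pm\tau$, one penalized minimizer has cardinality

$$\sum_lk(g_l+tu)+\#\{i:z_i^2>\lambda\}=q+O_P(\sqrt N).$$

The density of $z_i^2$ is positive and continuous at $\lambda$. So for each $K$ there is $K'$ such that, whp, each of the intervals $(\lambda-K'/\sqrt N,\lambda)$ and $(\lambda,\lambda+K'/\sqrt N)$ contains at least $K\sqrt N$ of the $z_i^2$.

Adding or deleting these singles corrects a discrepancy of at most $K\sqrt N$ at a penalized cost of at most $KK'$. Hence there is $Y'=O_P(1)$ with

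$$
\min_{|S|=q}Q(\pm\tau,S)+\lambda q\le Q_\lambda(\pm\tau)+Y'. \tag{17}
$$

*Step 5: the constrained minimizers.* Let $E=Q(\hat t,\hat S)+\lambda q-Q_\lambda(\hat t)\ge0$. By (16) and (17), every constrained minimizer satisfies

$$
E+c_1N(|\hat t|-\tau)^2\le Y+Y'=O_P(1). \tag{18}
$$

Each block contributes a nonnegative amount to $E$. The singles contribute

$$\sum_{i\in\hat S}(\lambda-z_i^2)_++\sum_{i\notin\hat S}(z_i^2-\lambda)_+.$$

Two consequences hold whp.

- (a) The single with the largest $|z_i|$ is selected, because $\max_i z_i^2\to\infty$ in probability.
- (b) Some single with $1\le z_i^2\le2$ is not selected. There are order $N$ such singles, and each selected one contributes at least $1$ to $E$.

By (15) and (18), every true index $j$ with $(-1)^j\tau=\tau_{\hat t}$ satisfies

$$
|\hat\theta_j|\le|\xi_j|+Y''/\sqrt{s^*},\qquad Y''=|\xi_0|+\sqrt{\gamma(Y+Y')/c_1}=O_P(1). \tag{19}
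$$

Such an index exists because $s^*\ge2$. Its coefficient is $O_P(1)$, whereas by (a) a null variable has a coefficient whose magnitude tends to infinity. Since (P3) requires (P1), whp no exact solution satisfies (P3).

*Step 6: a true variable is discarded.* Let $s^*\ge1/\gamma$, so that $\|X_j\|^2\le2$ for the true columns. Suppose that (b) holds, that $Y''\le\sqrt{s^*}/4$, and that each parity class contains an index with $|\xi_j|\le1/4$. Then (19) gives a true index with $|\hat\theta_j|\le1/2$.

The residual is orthogonal to $X_j$, so setting this coefficient to zero raises the loss by $\|X_j\|^2\hat\theta_j^2\le1/2$. Adding the single from (b) then lowers the loss by at least $1$. So no set containing $\mathcal A^*$ is an exact solution.

The upper limit of the probability that our suppositions fail is at most

$$
\varepsilon_{s^*}=\limsup_{N\to\infty}\mathbb P\big(Y''>\sqrt{s^*}/4\big)+2\{2\bar\Phi(1/4)\}^{\lfloor s^*/2\rfloor}.
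$$

This tends to zero as $s^*\to\infty$. For $s^*<1/\gamma$ take $\varepsilon_{s^*}=1$. ∎

### A.5 Proof of Lemmas 4 and 5

**Proof of Lemma 4.** Put $\omega=u^\top Gu$, $v=X_{\mathcal F}G^{-1}u$ and $v_0=X_{\mathcal F}u/\omega$. Then $v^\top v_0=\|v_0\|^2=1/\omega$. The spectral bounds give $G^{-1}\preceq\{(m+M)I-G\}/(mM)$. Hence

$$
\|v-v_0\|^2=u^\top G^{-1}u-\frac1\omega\le\frac1m+\frac1M-\frac\omega{mM}-\frac1\omega\le\frac1m+\frac1M-\frac2{\sqrt{mM}}=b^2.
$$

The vector $v-v_0$ lies in the span of $X_{\mathcal F}$. The vector $v_0$ lies in the span of $X_{\mathcal J}$ and has norm at most $m^{-1/2}$. Now apply the Cauchy–Schwarz inequality to both terms of $v^\top z=(v-v_0)^\top z+v_0^\top z$. ∎

**Proof of Lemma 5.** Take $u=e_1$ and write $\psi(t)=\mathbb E\,\ell(g+tu)$. For any $V$, this function is continuous, nonnegative and even. We first construct $V$ and $t_0$ with $\psi(t_0)<\psi(0)$.

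*Step 1: a dimension.* For independent standard normal variables $g_i$, let $Z_*=\sup_{j\ge0}\sum_{i=1}^j(g_i^2-\lambda)$. It is integrable, since

$$\mathbb Ee^{Z_*/4}\le\sum_{j\ge0}(\sqrt2\,e^{-\lambda/4})^j<\infty.$$

The quantity

$$
A_D=\mathbb E\min\{\chi_{D-1}^2,2\lambda\}-\mathbb E\big(Z_*-\lambda(D-2)\big)_+
$$

therefore tends to $2\lambda$ as $D\to\infty$. Fix $D\ge2$ with $A_D>\lambda+2$.

*Step 2: the columns.* Choose $B>D$ points $\omega_i\in\mathbb R^{D-1}$ with

$$
\mathbb E\min_i\|(g_2,\dots,g_D)-\omega_i\|^2<1. \tag{20}
$$

A long enough initial segment of a dense sequence will do. Complete the vectors $(1,\omega_i)$ to the columns of a $B\times B$ matrix $V^0$.

We may assume that, for every $k$, all $k\times k$ minors in the first $k$ rows are nonzero. Indeed, each such minor is a nonzero polynomial in the entries below the first row, and (20) survives small perturbations.

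Multiply rows $2,\dots,D$ by $1/t_0$, and multiply each row $j>D$ by $\zeta^{j-D}$. Here $t_0$ is large and $\zeta>0$ is small. Normalize the columns and call the resulting invertible matrix $V$.

Fix $t_0$ and let $\zeta\to0$. Every projection $\Pi_S$ converges:

- If $|S|\le D$, the selected columns converge to independent vectors in the first $D$ coordinates. So $\Pi_S$ converges to the projection onto their span.
- If $|S|=k>D$, the span is the graph of a linear map over the first $k$ coordinates. Its matrix is $V^0_{>k,S}(V^0_{\le k,S})^{-1}$, with entry $(j,i)$ multiplied by the ratio of the scales of rows $j$ and $i$. As $j>k\ge i$, this ratio is $O(\zeta)$. So $\Pi_S$ converges to the projection onto the first $k$ coordinates.

Let $\ell_0$ and $\psi_0$ be defined from the limiting projections. Since $0\le\ell(x)\le\|x\|^2$, dominated convergence gives $\psi(t)\to\psi_0(t)$ for each $t$.

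*Step 3: a shift helps.* Approximate $g+t_0u$ by the best of the vectors $(t_0,\omega_i,0)$, each of which is a multiple of one limiting column. By (20),

$$
\psi_0(t_0)\le(B-D)+\lambda+2.
$$

At $t=0$, put $S_k=g_1^2+\dots+g_k^2$. The cost of a set in $\ell_0(g)$ is bounded as follows.

- For size at most one, it is at least $S_B-g_1^2-o(1)$ as $t_0\to\infty$, because every column tends to $u$.
- For size between $2$ and $D$, it is at least $S_B-S_D+2\lambda$.
- For size $k>D$, it equals $S_B-S_k+\lambda k$.

Consequently,

$$
\liminf_{t_0\to\infty}\ell_0(g)\ge S_B-S_D+\min\{S_D-g_1^2,\,2\lambda\}-\max_{D<k\le B}\big(S_k-S_D-\lambda(k-2)\big)_+.
$$

Fatou's lemma gives $\liminf_{t_0\to\infty}\psi_0(0)\ge B-D+A_D$. Since $A_D>\lambda+2$, we can fix a large $t_0$ and then a small $\zeta$ such that $\psi(t_0)<\psi(0)$.

*Step 4: quadratic growth.* We use the standard device of choosing the penalty generically. The function

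$$\Psi(\gamma)=\min_t\{\psi(t)+\gamma t^2\}$$

is concave on $(0,\infty)$, and $\Psi(\gamma)<\psi(0)$ for all small $\gamma$. By Alexandrov's theorem, a finite concave function has a second-order Taylor expansion at almost every point. Fix a small $\gamma$ where it does.

Let $\tau$ be a minimizer for this $\gamma$. It is nonzero, and by evenness we may take $\tau>0$. The inequality $\Psi(\gamma+h)\le\Psi(\gamma)+h\tau^2$ shows that $\Psi'(\gamma)=\tau^2$. So there are $C,h_0>0$ such that, for all $t$ and all $|h|\le h_0$,

$$
F(t)\ge\Psi(\gamma+h)-ht^2\ge F(\tau)+h(\tau^2-t^2)-Ch^2.
$$

Let $x=|t^2-\tau^2|$. Choose $h$ with the sign of $\tau^2-t^2$ and with $|h|=\min\{x/(2C),h_0\}$. This gives

$$F(t)-F(\tau)\ge\min\{x^2/(4C),\ h_0x/2\}.$$

Since $x\ge\tau\,\big||t|-\tau\big|$ and $x\ge(|t|-\tau)^2$, inequality (3) follows. ∎

## References

Axiotis, K. and Sviridenko, M. (2020). Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571.

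Bachoc, F., Blanchard, G. and Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. arXiv:1804.07566.

Beck, A. and Eldar, Y. C. (2013). Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM Journal on Optimization* 23.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics* 41.

Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Foucart, S. (2011). Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM Journal on Numerical Analysis* 49.

Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems* 27.

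Janson, L., Fithian, W. and Hastie, T. (2015). Effective degrees of freedom: a flawed metaphor. *Biometrika* 102.

Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Liu, H. and Barber, R. F. (2018). Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841.

Shisha, O. and Mond, B. (1967). Bounds on differences of means. In *Inequalities*. Academic Press.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xiong, S. (2014). Better subset regression. *Biometrika* 101.

Yuan, X.-T., Li, P. and Zhang, T. (2018). Gradient hard thresholding pursuit. *Journal of Machine Learning Research* 18.

Zhu, J., Wen, C., Zhu, J., Zhang, H. and Wang, X. (2020). A polynomial algorithm for best-subset selection problem. *Proceedings of the National Academy of Sciences* 117.

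Zhu, J., Zhu, J., Wang, Z., Tang, B., Wang, X. and Lin, H. (2024). Sparsity-constraint optimization via splicing iteration. arXiv:2406.12017.
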